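# Limits of Latent Position Random Graph Correlation without Vertex Correspondence

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph correlation measures the dependence between the latent positions of two random graphs with matched vertices. We study what can be detected when the matching is unknown and the edges are independent given the positions. If the edge probabilities of one graph are at most $D/n$, then the mutual information between the two unlabeled graphs is at most $Ce^{4D}$, for all kernels, all latent distributions and all $n$. For bounded $D$, no test therefore has vanishing errors, even when the two graphs have identical latent positions. This degree condition is sharp. For continuous, strictly decreasing radial kernels and compactly supported Euclidean marginals with finitely many symmetries, every dependence of infinite $\chi^2$-information is detectable once both degrees diverge, however slowly. A continuous symmetry changes the answer. For universal radial kernels on the circle, uniform positions, and a class of additive noises whose squared Fourier coefficients have partial sums $\beta\log N+O(1)$, the $\chi^2$-information is infinite for every $\beta>0$, but detection at diverging degrees is possible exactly when $\beta\ge1$. The tests attaining these limits use knowledge of the model.

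## 1 Introduction

A test of independence usually starts from paired observations. For two networks, the pairing is a correspondence between their vertices. It may be unavailable, as with anonymized social networks, separately reconstructed neuronal circuits, or surface meshes.

Wen, Wang and Zhu (2023) defined the graph correlation $\mathrm{gCor}$ of two latent position random graphs as the normalized Hilbert–Schmidt independence criterion of their latent positions. They proposed a spectral estimator and a permutation test, with consistency statements covering all fixed alternatives. Lee et al. (2019) had earlier applied distance-based tests to graph embeddings, and Wen and Szabó (2026) obtained estimation rates for two or more graphs. This theory assumes a known correspondence. In their neuronal application, however, Wen, Wang and Zhu first match the networks by spectral embedding and then test. This raises the question of how far their guarantees extend to procedures that see only unlabeled graphs.

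Two lines of work come closest. The first concerns unlabeled Erdős–Rényi graphs with correlated edges (Wu, Xu and Yu, 2023; Ding and Du, 2023). There, sufficiently strong correlation is detectable at bounded degree (Mao et al., 2024). Matching through latent geometry has been studied for complete weighted graphs (Wang et al., 2022) and spherical random geometric graphs (Huang et al., 2026).

The second line is the broken sample problem (DeGroot, Feder and Goel, 1971), in which two samples are observed exactly but their pairing is lost. Bai and Hsing (2005) showed that detection is impossible when the $\chi^2$-information is finite and the maximal correlation is below one. Jiao, Wu and Xu (2025) proved the converse. The negative result passes to graphs by data processing. The positive result does not, because a graph records its latent sample only through noisy edges and only up to the symmetries of its kernel.

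We determine the effect of these two losses.

- For arbitrary kernels and latent distributions, dependence is undetectable if the edge probabilities of one graph are $O(1/n)$. In contrast with edge correlation, no constant degree is large enough.
- For continuous, strictly decreasing radial kernels and compactly supported marginals with finite symmetry groups, any diverging degrees suffice to detect infinite $\chi^2$-information. When the maximal correlation is below one, this gives a necessary and sufficient condition.
- For additive noise on the circle, under Assumption 2 below, the broken sample criterion fails at every edge density. We find the exact threshold that replaces it, including the critical case.

Section 2 formulates the problem. Section 3 gives the main results, and Section 4 treats the circle. Section 5 contains examples and Section 6 discusses limitations. All proofs are in the Supplementary Material.

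## 2 Independence Test in Unlabeled Random Graphs

### 2.1 Random Graph Correlation

Let $(x_i,y_i)$, $1\le i\le n$, be independent with law $F_{XY}$ on a product of standard Borel spaces, with marginals $F_X$ and $F_Y$. Let $K$ and $L$ be symmetric measurable kernels with values in $[0,1]$, and let $\rho_1,\rho_2\in(0,1]$ depend on $n$. Given the positions, all edges of $G_1$ and $G_2$ are independent, with

$$
\mathbb P(ij\in G_1)=\rho_1K(x_i,x_j),\qquad \mathbb P(ij\in G_2)=\rho_2L(y_i,y_j),\qquad i<j .
$$

We call $D_l=n\rho_l$ the degree parameters and put $D=\min(D_1,D_2)$. With $\nu=F_{XY}-F_XF_Y$, the graph covariance is

$$
\mathrm{gCov}(G_1,G_2)=\iint K(x,x')L(y,y')\,d\nu(x,y)\,d\nu(x',y').
$$

The graph variance of $G_1$ is the same expression with $y=x$ and $L=K$, and similarly for $G_2$. Dividing $\mathrm{gCov}$ by the geometric mean of the two variances gives $\mathrm{gCor}$.

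We use two other measures of dependence. The $\chi^2$-information is $\chi^2=\chi^2(F_{XY}\|F_XF_Y)$. It is infinite unless $F_{XY}$ has a square integrable density with respect to $F_XF_Y$. The maximal correlation is $r=\sup_{f,g}\mathrm{Corr}\{f(x),g(y)\}$.

### 2.2 Detection without Correspondence

Write $[G]$ for the isomorphism class of a graph and $[\mathbf X]$ for the multiset $\{x_1,\dots,x_n\}$. Let $P_n$ be the law of $([G_1],[G_2])$. Let $Q_n$ be its law when $F_{XY}$ is replaced by $F_XF_Y$, so that $Q_n$ is the product of the marginals of $P_n$.

**Definition 1.** The dependence is *detectable* if there are tests of $Q_n$ against $P_n$ whose two error probabilities tend to zero. It is *undetectable* if $P_n$ is contiguous to $Q_n$, that is, if $Q_n(E_n)\to0$ implies $P_n(E_n)\to0$.

Tests may be randomized and may depend on $K,L,\rho_1,\rho_2$ and $F_{XY}$. In particular, our lower bounds cover every procedure that estimates a matching from the two unlabeled graphs and then computes a graph correlation.

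## 3 Detection Limits

### 3.1 Bounded Degree

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n$ and all choices of $F_{XY},K,L,\rho_1,\rho_2$,*

$$
I([G_1];[\mathbf X])\le Ce^{4D_1},\qquad \mathrm{KL}(P_n\|Q_n)=I([G_1];[G_2])\le Ce^{4D}.
$$

*Every test of level $\alpha\in(0,1)$ has power at most $(Ce^{4D}+\log2)/\log(1/\alpha)$. If $D=O(1)$, the dependence is undetectable.*

**Remark 1.** The bound requires no continuity or positive definiteness. The kernels and latent spaces may change with $n$, the other graph may be dense, and $y_i$ may equal $x_i$. The hypothesis $D=O(1)$ bounds every edge probability of one graph. It does not cover geometric graphs made sparse by shrinking a connection radius.

### 3.2 Approximation of Latent Fluctuations

Without a pairing, dependence shows in the joint fluctuations of the two empirical distributions. For $f\in L^2(F_X)$, define

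$$
\xi_n(f)=n^{-1/2}\sum_{i=1}^n\{f(x_i)-\mathrm Ef(x_i)\}.
$$

From now on $K$, $L$ and $F_{XY}$ are fixed.

**Definition 2.** A function $f$ is *visible* in $G_1$ if $\mathrm E\,\mathrm{Var}\{\xi_n(f)\mid[G_1]\}\to0$.

The visible functions form a closed subspace of $L^2(F_X)$, because the upper limit of $\|\xi_n(f)-\mathrm E\{\xi_n(f)\mid[G_1]\}\|_2$ is a seminorm bounded by $\|f\|_2$. Visibility means that an empirical average can be recovered with error $o(n^{-1/2})$. The next result achieves this even when individual positions can be estimated only at an arbitrarily slow rate.

**Proposition 1.** *Suppose that $F_X$ has full support on a compact metric space $\mathcal X$, that $K$ is continuous, and that $D_1\to\infty$. Let $\Psi(u_1,\dots,u_m)$ be a symmetric function on $\mathcal X^m$ that is a continuous function of $(K(u_a,u_b))_{a<b}$. Then $\psi(x)=\mathrm E\Psi(x,x_2,\dots,x_m)$ is visible.*

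### 3.3 Diverging Degree

**Assumption 1.** The marginals $F_X$ and $F_Y$ have compact supports in $\mathbb R^p$ and $\mathbb R^q$, and each is preserved by only finitely many Euclidean isometries. Each kernel is a continuous, strictly decreasing function of Euclidean distance.

**Theorem 2.** *Suppose Assumption 1 holds. If $\chi^2=\infty$ and $D\to\infty$, the dependence is detectable. If $r<1$, these two conditions are also necessary for detectability.*

The necessity of $\chi^2=\infty$ is due to Bai and Hsing (2005). The necessity of $D\to\infty$ and the sufficiency are the new parts. One consequence is that the size of the graph correlation does not determine detectability.

**Corollary 1.** *Suppose Assumption 1 holds, $K=L$ is universal, and $F_X=F_Y$ has infinite support. For every $t\in(0,1)$ there are two joint laws with these marginals and $\mathrm{gCor}=t$. One is detectable whenever $D\to\infty$, and the other is undetectable for all $\rho_1,\rho_2$. In particular, no function of the unlabeled graphs estimates $\mathrm{gCor}$ consistently for all joint laws.*

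## 4 Extension to Rotation-Invariant Graphs

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with the uniform probability measure. Let $x$ be uniform on $\mathbb T$ and let $y=x+\zeta$, where $\zeta$ is independent of $x$ and has density $h$. Put $t_k=\mathrm Ee^{\mathrm ik\zeta}$.

**Assumption 2.** Each kernel is a continuous, strictly decreasing function of the distance on $\mathbb T$, with all Fourier coefficients positive. The density $h$ is square integrable outside every neighborhood of some finite set. For some $\beta>0$,

$$
|t_k|=O(|k|^{-1/2}),\qquad \sum_{k=1}^N|t_k|^2=\beta\log N+O(1).
$$

Positivity of the Fourier coefficients is universality of the kernel. Since $\chi^2=\sum_{k\ne0}|t_k|^2=\infty$, the two latent multisets would reveal the dependence for every $\beta>0$. For graphs the answer is different.

**Theorem 3.** *Suppose Assumption 2 holds. The dependence is detectable if and only if $\beta\ge1$ and $D\to\infty$. If $\beta<1$, it is undetectable for all $\rho_1,\rho_2$.*

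**Remark 2.** A test has to search over the relative rotation of the two samples. The score for a given rotation resembles a logarithmically correlated field with coefficient $2\beta$. The value $\beta=1$ then corresponds to the critical point of Gaussian multiplicative chaos (Kahane, 1985). This analogy, and its complex version (Lacoin, Rhodes and Vargas, 2015), motivates the proof, but no result on multiplicative chaos is used. The lower bound is proved at finite $n$ by making the strength of the dependence a complex parameter.

## 5 Examples

**Example 1.** Let $x$ have the $\mathrm{Beta}(1,2)$ distribution, let $y=x$ or $y=e^x$, and use Gaussian or Laplace kernels. These are the noiseless designs in Study 1 of Wen, Wang and Zhu (2023). By Theorems 1 and 2, the dependence is detectable without the correspondence if and only if $D\to\infty$.

**Example 2.** Restrict a Gaussian kernel to the unit circle, let $x$ be uniform, and set

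$$
y=x+\kappa\varepsilon^2\pmod{2\pi},\qquad \varepsilon\sim\mathcal N(0,1),\quad\kappa>0 .
$$

The noise density is bounded outside every neighborhood of zero, and $|t_k|^2=(1+4\kappa^2k^2)^{-1/2}$. Assumption 2 holds with $\beta=1/(2\kappa)$. When $D\to\infty$, the dependence is detectable if and only if $\kappa\le1/2$.

## 6 Discussion

Consistent estimation of graph correlation, and consistent testing against all alternatives, both fail without the vertex correspondence. No matching algorithm can restore them. Theorems 2 and 3 identify what remains detectable in two settings, and show that the degree condition of Theorem 1 cannot be weakened.

Our tests serve to show that the lower bounds are sharp. They use the model, and we do not claim that they run in polynomial time. Theorem 2 does not decide the case $\chi^2<\infty$ with $r=1$. Continuous symmetry groups other than that of the circle also remain to be studied.

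---

# SUPPLEMENTARY MATERIAL

Section A states the known results that we use, and Section B contains the proofs. The constant $C$ may change from line to line.

## A External Results

**Lemma 1** (Bai and Hsing, 2005; Corollary 1 and Theorem 2 in Jiao, Wu and Xu, 2025). *Fix $F_{XY}$ and observe $([\mathbf X],[\mathbf Y])$. If $\chi^2<\infty$ and $r<1$, the likelihood ratio against independence has a null second moment bounded in $n$. Otherwise there are tests with vanishing errors.*

**Lemma 2** (Efron–Stein inequality; Theorem 3.1 in Boucheron, Lugosi and Massart, 2013). *Let $T$ and $T_1,\dots,T_n$ be square integrable functions of $n$ independent variables, where $T_i$ does not depend on the $i$th variable. Then $\mathrm{Var}\,T\le\sum_i\mathrm E(T-T_i)^2$.*

**Lemma 3** (Wick's formula). *If $g$ is a standard complex Gaussian vector and $u_1,\dots,u_m$ are real vectors, then $\mathrm E\prod_i|\langle g,u_i\rangle|^2$ is the permanent of the matrix $(\langle u_i,u_j\rangle)_{i,j}$.*

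## B Internal Results

### B.1 Proof of Theorem 1

The following lemma is a variant of the permanent bound of Han and Niles-Weed (2024), in which each observation has its own channel.

**Lemma 4.** *Let $x_1,\dots,x_m$ be independent with law $F$. Pass them through independent channels, where the $i$th output $Z_i$ takes at most $q_i$ values. If $q_i=1$ for at least $m_0\ge1$ indices, then*

$$
I([\mathbf X];Z_1,\dots,Z_m)\le m_0^{-1}\sum_i(q_i-1).
$$

*Proof.* Let $\pi_i(z\mid x)$ be the $i$th channel and $p_i$ the law of $Z_i$. Put $u_i=\pi_i(Z_i\mid\cdot)/p_i(Z_i)$. These random functions lie in a fixed finite-dimensional subspace of $L^2(F)$. The likelihood ratio of $([\mathbf X],Z)$ against the product of its marginals is

$$
\Lambda=\frac1{m!}\sum_\sigma\prod_iu_i(x_{\sigma(i)}).
$$

Let $R_i=\mathrm E(u_i\otimes u_i)$ and $\bar R=m^{-1}\sum_iR_i$. The $Z_i$ are independent. Under the product law, Lemma 3 and the arithmetic–geometric mean inequality give

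$$
\mathrm E\Lambda^2=\frac{\mathrm E\,\mathrm{per}(\langle u_i,u_j\rangle)}{m!}
=\frac{\mathrm E\prod_i\langle g,R_ig\rangle}{m!}\le\frac{\mathrm E\langle g,\bar Rg\rangle^m}{m!}.
$$

We have $R_i1=1$ and $\langle f,R_if\rangle=\mathrm E[\mathrm E\{f(x_i)\mid Z_i\}^2]\le\|f\|_2^2$. Moreover,

$$
\mathrm{tr}\,R_i=\sum_{z:\,p_i(z)>0}\frac{\int\pi_i(z\mid x)^2\,dF(x)}{p_i(z)}\le q_i .
$$

In particular, $R_i$ vanishes on $1^\perp$ when $q_i=1$. The eigenvalues $\lambda_j$ of $\bar R$ on $1^\perp$ therefore satisfy $\lambda_j\le1-m_0/m$ and $\sum_j\lambda_j\le m^{-1}\sum_i(q_i-1)$.

The squared moduli of the coordinates of $g$ are independent standard exponential variables. Expanding the $m$th power gives

$$
\frac{\mathrm E\langle g,\bar Rg\rangle^m}{m!}=\sum_{k_1+k_2+\cdots\le m}\ \prod_j\lambda_j^{k_j}\le\prod_j(1-\lambda_j)^{-1}.
$$

By Jensen's inequality, the mutual information is at most $\log\mathrm E\Lambda^2\le\sum_j\lambda_j/(1-\lambda_j)$. This proves the claim. ∎

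In Steps 1 and 2 we write $G,\rho,D$ for $G_1,\rho_1,D_1$. If $\rho>1/2$, the entropy of $G$ is at most $n^2\le4D^2$. We may thus assume $\rho\le1/2$.

**Step 1: Coloring a host graph.** Draw an Erdős–Rényi graph $H$ with edge probability $\rho$, independently of the positions. Obtain $G$ by keeping each edge $ij$ of $H$ with probability $K(x_i,x_j)$. Let $J(H)$ be the mutual information between $[\mathbf X]$ and $G$ for a given $H$. Then $I([G];[\mathbf X])\le\mathrm EJ(H)$. Also $J(H)\le e(H)$, the number of edges of $H$.

Fix $H$ with chromatic number $c$ and with $n_0\ge c$ isolated vertices. Partition its vertices into independent sets $V_1,\dots,V_c$, each containing at least $\lfloor n_0/c\rfloor\ge n_0/(2c)$ isolated vertices. Let $M_a$ be the multiset of positions in $V_a$. The $M_a$ are independent and determine $[\mathbf X]$, so

$$
J(H)\le\sum_aI(M_a;G,M_1,\dots,M_{a-1})\le\sum_aI\big(M_a;G\mid(x_j)_{j\notin V_a}\big).
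$$

Condition on the positions outside $V_a$. The edges not meeting $V_a$ are then independent of the remaining variables. For $i\in V_a$, let $Z_i$ record which edges of $H$ at $i$ are kept. Since $V_a$ is an independent set, Lemma 4 applies with $q_i=2^{\deg_H(i)}$. Summing over $a$ yields

$$
J(H)\le\frac{2c}{n_0}\sum_{i=1}^n2^{\deg_H(i)}.\tag{1}
$$

**Step 2: Averaging over the host graph.** If $c>2k$, then $H$ has a subgraph of minimum degree at least $2k$. Hence some set of $s$ vertices spans at least $ks$ edges. For integers $k\ge\max(3,eD)$, a union bound gives

$$
\mathbb P(c>2k)\le\sum_{s=1}^n\Big\{\frac{en}s\Big(\frac{es\rho}{2k}\Big)^k\Big\}^s\le\sum_{s\ge1}(e2^{-k})^s\le5\cdot2^{-k}.
$$

It follows that $\mathrm Ec^2\le C(1+D)^2$.

Put $p_0=(1-\rho)^{n-1}\ge e^{-2D}$. Then $\mathrm En_0=np_0$ and $\mathrm{Var}\,n_0\le np_0+2n^2\rho p_0^2\le(1+2D)np_0$. Let $B$ be the event that $n_0<np_0/2$ or $c>np_0/2$. The Chebyshev and Markov inequalities give $\mathbb P(B)\le C(1+D)e^{2D}/n$. Since $e(H)$ has mean and variance at most $nD$,

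$$
\mathrm E\{J(H)1_B\}\le nD\,\mathbb P(B)+\{nD\,\mathbb P(B)\}^{1/2}\le Ce^{4D}.
$$

Outside $B$ we use (1). The Cauchy–Schwarz inequality and $\mathrm E4^{\deg_H(1)}\le e^{3D}$ give

$$
\mathrm E\{J(H)1_{B^c}\}\le4e^{2D}(\mathrm Ec^2)^{1/2}e^{3D/2}\le Ce^{4D}.
$$

This proves the first bound of the theorem.

**Step 3: Testing.** The conditional law of $[G_1]$, given all positions and $G_2$, depends only on $[\mathbf X]$. Hence $I([G_1];[G_2])\le I([G_1];[\mathbf X])$. Exchanging the two graphs gives the bound with $\min(D_1,D_2)$. Data processing applied to the outcome of a test of level $\alpha$ shows that its power, multiplied by $\log(1/\alpha)$, is at most $\mathrm{KL}(P_n\|Q_n)+\log2$. The remaining statements follow. ∎

### B.2 Proof of Proposition 1

We perturb a least squares criterion and linearize its optimal value. Using the Efron–Stein inequality for such a linearization follows the approach of del Barrio and Loubes (2019) to transportation costs.

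Write $\rho,D$ for $\rho_1,D_1$, and let $A$ be the adjacency matrix of $G_1$. Put $K_{ij}=K(x_i,x_j)$ and $W_{ij}=A_{ij}/\rho-K_{ij}$ for $i\ne j$, with $W_{ii}=0$. By uniform approximation and symmetrization, we may assume that $\Psi$ is a Lipschitz function of the kernel values. Constants depend only on $\Psi$. All optimizers below exist by compactness and are chosen measurably.

**Step 1: A uniform bound on the noise.** For $z\in\mathcal X^n$, define

$$
\eta_i(z)=\sup_{u\in\mathcal X}\Big|\frac1n\sum_jW_{ij}K(u,z_j)\Big|,\qquad\eta=\sup_z\frac1n\sum_i\eta_i(z).
$$

We claim that $\eta=o_P(1)$. For $a,b\in\{\pm1\}^n$, Bernstein's inequality gives

$$
\mathbb P(a^\top Wb>tn^2)\le\exp\{-t^2nD/(4+4t/3)\}.
$$

A union bound over the $4^n$ pairs shows that $\|W\|_{\infty\to1}=o_P(n^2)$, as in Guédon and Vershynin (2016). Given $\tau>0$, cover the functions $K(u,\cdot)$ by $\ell$ balls of radius $\tau$ in the supremum norm, centered at functions of the same form. Then

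$$
\eta\le\ell n^{-2}\|W\|_{\infty\to1}+\tau n^{-2}\sum_{i,j}|W_{ij}| .
$$

Since $\mathrm E|W_{ij}|\le2$ and $\tau$ is arbitrary, the claim follows.

**Step 2: The perturbed criterion.** For fixed $\epsilon\in[0,1]$, let

$$
\mathcal E(z)=\frac1n\sum_{i<j}\Big\{\frac{2A_{ij}}\rho K(z_i,z_j)-K(z_i,z_j)^2\Big\}+\epsilon\binom{n-1}{m-1}^{-1}\sum_{|S|=m}\Psi(z_S).
$$

Its maximum $M_\epsilon$ is a function of $[G_1]$. Define

$$
\Delta_i(z)^2=\frac1n\sum_{j\ne i}\{K(z_i,z_j)-K_{ij}\}^2,\qquad\Delta(z)^2=\frac1n\sum_i\Delta_i(z)^2 .
$$

For every real $k$,

$$
2A_{ij}k/\rho-k^2=K_{ij}^2-(k-K_{ij})^2+2W_{ij}k.\tag{2}
$$

Thus $\mathcal E(z)-\mathcal E(x_1,\dots,x_n)\le n\{-\Delta(z)^2/2+2\eta+C\epsilon\Delta(z)\}$. Every maximizer $z^+$ therefore satisfies

$$
\Delta(z^+)^2\le C\epsilon^2+C\eta=C\epsilon^2+o_P(1).\tag{3}
$$

Let $c_i(z)$ be the sum of the terms of $\mathcal E$ that involve vertex $i$, and let $M_\epsilon^{(i)}=\max_z\{\mathcal E(z)-c_i(z)\}$. Put

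$$
b_\epsilon(x)=\int K(x,u)^2\,dF_X(u)+\epsilon\psi(x),\qquad\delta_i=M_\epsilon-M_\epsilon^{(i)}-b_\epsilon(x_i).
$$

By (2) and the Lipschitz property of $\Psi$,

$$
\big|c_i(z)-b_\epsilon(x_i)+\Delta_i(z)^2\big|\le|e_i|+\Big|\frac2n\sum_jW_{ij}K(z_i,z_j)\Big|+C\epsilon\{\Delta_i(z)+\Delta(z)\}.\tag{4}
$$

Here

$$
e_i=\frac1n\sum_{j\ne i}K_{ij}^2+\epsilon\binom{n-1}{m-1}^{-1}\sum_{S\ni i}\Psi(x_S)-b_\epsilon(x_i).
$$

The variance bound for bounded $U$-statistics, applied conditionally on $x_i$, gives $\mathrm Ee_i^2=O(1/n)$.

**Step 3: An upper bound for $\delta_n$.** We have $M_\epsilon-M_\epsilon^{(i)}\le c_i(z^+)$. Since $-\Delta_i^2+C\epsilon\Delta_i\le C^2\epsilon^2/4$, inequality (4) gives

$$
\delta_i\le|e_i|+2\eta_i(z^+)+C\epsilon^2+C\epsilon\Delta(z^+).
$$

By Step 1 and (3), $n^{-1}\sum_i(\delta_i-C\epsilon^2)_+=o_P(1)$. The $\delta_i$ are exchangeable, so

$$
\delta_n\le C\epsilon^2+o_P(1).\tag{5}
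$$

**Step 4: A lower bound for $\delta_n$.** Choose a maximizer $(z_j^-)_{j<n}$ of $\mathcal E-c_n$ as a function of the graph on the first $n-1$ vertices. Define

$$
R(x)=\min_{u\in\mathcal X}\frac1n\sum_{j<n}\{K(u,z_j^-)-K(x,x_j)\}^2 ,
$$

and let $z_n^-$ attain the minimum at $x=x_n$. Then $\Delta_n(z^-)^2=R(x_n)$. The argument for (3) applies to the first $n-1$ vertices, and the last vertex contributes at most $2/n$. Hence $\Delta(z^-)^2\le C\epsilon^2+o_P(1)$.

Given all positions, $z^-$ is independent of the edges at vertex $n$. The noise term in (4) at $i=n$, $z=z^-$ therefore has second moment at most $4/D$. Since $M_\epsilon-M_\epsilon^{(n)}\ge c_n(z^-)$,

$$
\delta_n\ge-2R(x_n)-C\epsilon^2-o_P(1).\tag{6}
$$

The function $R$ belongs to the class $\mathcal C$ of functions $f:\mathcal X\to[0,1]$ satisfying

$$
|f(x)-f(x')|\le2\|K(x,\cdot)-K(x',\cdot)\|_\infty .
$$

This class is compact in the supremum norm, so it obeys a uniform law of large numbers. Taking $u=z_i^-$ in the definition of $R(x_i)$, we obtain

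$$
\int R\,dF_X=\frac1n\sum_{i<n}R(x_i)+o_P(1)\le C\epsilon^2+o_P(1).
$$

Let $\omega(t)=\sup\{\|f\|_\infty:f\in\mathcal C,\ \int f\,dF_X\le t\}$. Compactness of $\mathcal C$ and full support of $F_X$ imply that $\omega(t)\to0$ as $t\to0$. Since $x_n$ is independent of $R$,

$$
\limsup_n\mathrm ER(x_n)^2\le C\epsilon^2\omega(C\epsilon^2).
$$

We also have $|\delta_n|\le C\{1+\deg(n)/D\}$, so $\delta_n$ is bounded in $L^4$. Together with (5) and (6), this gives

$$
\limsup_n\mathrm E\delta_n^2\le C\epsilon^2\{\epsilon^2+\omega(C\epsilon^2)\},\tag{7}
$$

including when $\epsilon=0$.

**Step 5: Linearization.** Generate the edges from independent uniform variables $U_{ij}$. Apply Lemma 2 to the independent blocks $(x_i,(U_{ij})_{j<i})$, with $T_i=M_\epsilon^{(i)}-\sum_{j\ne i}b_\epsilon(x_j)$. We get

$$
\mathrm{Var}\Big\{M_\epsilon-\sum_jb_\epsilon(x_j)\Big\}\le n\,\mathrm E\delta_n^2 .
$$

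Let $S_n=\{M_\epsilon-M_0-\mathrm E(M_\epsilon-M_0)\}/(\epsilon\sqrt n)$, which is a function of $[G_1]$. Since $b_\epsilon-b_0=\epsilon\psi$, inequality (7) at $\epsilon$ and at $0$ yields

$$
\limsup_n\mathrm E\{S_n-\xi_n(\psi)\}^2\le C\{\epsilon^2+\omega(C\epsilon^2)\}.
$$

Letting $\epsilon\to0$ shows that $\psi$ is visible. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

**Lemma 5.** *Suppose Assumption 1 holds and $D_1\to\infty$. Let $\Gamma$ be the group of isometries preserving $F_X$. Within the $\Gamma$-invariant functions in $L^2(F_X)$, the visible ones have codimension at most $p(p+1)/2$.*

*Proof.* Translate $F_X$ to have mean zero, so that $\Gamma\subset O(p)$. For a compactly supported probability measure $\mu$, let $w(\mu)$ list its central moment tensors of orders $2,\dots,s$. The group $O(p)$ acts orthogonally on the space of such lists of symmetric tensors. Put $w_0=w(F_X)$.

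As $s$ increases, the stabilizers of $w_0$ decrease to $\Gamma$, because moments determine $F_X$. A decreasing sequence of compact Lie groups is eventually constant. We may therefore take any $s$ large enough that the stabilizer equals $\Gamma$.

Let $u=(u_2,\dots,u_s)$ be fixed by $\Gamma$ and normal to the orbit of $w_0$ at $w_0$. On a tubular neighborhood of the orbit, define

$$
\Theta\{O(w_0+v)\}=\langle u,v\rangle,\qquad O\in O(p),\quad v\text{ small and normal at }w_0 .
$$

This is well defined because $\Gamma$ fixes $u$. It is smooth and invariant, and its gradient at $w_0$ is $u$. Approximate it in $C^1$ near the orbit by polynomials, and average these over $O(p)$. This expresses $u$ as a limit of gradients at $w_0$ of invariant polynomials. Those gradients form a finite-dimensional linear space, so we may take $\Theta$ itself to be an invariant polynomial with gradient $u$ at $w_0$.

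Now $\Theta\{w(\mu)\}=\int\Psi\,d\mu^{\otimes m}$ for some $m\ge2$ and some symmetric polynomial $\Psi$. By polarization, the functional determines $\Psi$. Hence $\Psi$ is unchanged when one isometry is applied to all its arguments. It therefore depends only on their pairwise distances, and so only on their kernel values. This dependence is continuous on the support of $F_X^{\otimes m}$, by compactness, and Proposition 1 applies.

Put $f_u(x)=\sum_j\langle u_j,x^{\otimes j}\rangle$. Differentiating the functional along $(1-t)F_X+t\delta_x$ at $t=0$ gives

$$
m\psi(x)=f_u(x)-\Big\langle\int\nabla f_u\,dF_X,\ x\Big\rangle+\text{constant}.
$$

Every $\Gamma$-invariant polynomial of degree at most $s$ is an affine function plus $f_u$, for some $u$ fixed by $\Gamma$. We have shown that it is visible if $u$ is normal to the orbit and its linear part is the one displayed. These are at most $p(p-1)/2+p$ linear conditions, whatever the value of $s$.

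Invariant polynomials are dense among the invariant functions. If more than $p(p+1)/2$ linearly independent invariant functions were orthogonal to all visible invariant functions, they would define that many independent conditions on invariant polynomials of some large degree. This is a contradiction. ∎

*Proof of Theorem 2.* If $D\not\to\infty$, Theorem 1 rules out detection along a subsequence. If $\chi^2<\infty$ and $r<1$, Lemma 1 and data processing show that the dependence is undetectable.

Suppose now that $\chi^2=\infty$ and $D\to\infty$. Let $\bar F$ be the average of $F_{XY}$ over the product $\Gamma_1\times\Gamma_2$ of the two symmetry groups. It has marginals $F_X$ and $F_Y$, and $\bar F\ge F_{XY}/(|\Gamma_1||\Gamma_2|)$. Thus $\bar F$ has no square integrable density with respect to $F_XF_Y$. Equivalently, the bounded bilinear form

$$
(f,g)\mapsto\int f(x)g(y)\,d\bar F=\mathrm E\{\bar f(x)\bar g(y)\}
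$$

is not Hilbert–Schmidt. Here $\bar f$ and $\bar g$ are the group averages, which are the orthogonal projections onto the invariant functions.

Restricting a bounded form to closed subspaces of finite codimension changes it by a form of finite rank. By Lemma 5, the form $\mathrm E\{f(x)g(y)\}$ is therefore not Hilbert–Schmidt on the centered visible functions. Singular value decompositions on finite-dimensional subspaces give finite orthonormal systems $(f_a)$ and $(g_a)$ of centered visible functions such that

$$
\mathrm E\{f_a(x)g_b(y)\}=s_a1_{a=b},\qquad\Sigma=\sum_as_a^2\ \text{ is arbitrarily large}.
$$

Let $\hat U_a=\mathrm E\{\xi_n(f_a)\mid[G_1]\}$, and define $\hat V_a$ from $g_a$ and $[G_2]$ in the same way. These statistics depend only on the marginal models. By visibility and the central limit theorem, $T_n=\sum_as_a\hat U_a\hat V_a$ converges in law to $\sum_as_aU_aV_a$. The $(U_a,V_a)$ are independent pairs of standard normal variables, with correlation $0$ under $Q_n$ and $s_a$ under $P_n$.

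The limit has mean $0$ or $\Sigma$, respectively, and variance at most $2\Sigma$. Rejecting when $T_n>\Sigma/2$ thus has total error at most $16/\Sigma+o(1)$. Since $\Sigma$ is arbitrary, the dependence is detectable. ∎

*Proof of Corollary 1.* Replacing a joint law $F'$ by $aF'+(1-a)F_XF_Y$ multiplies $\mathrm{gCor}$ and $\chi^2$ by $a^2$, and multiplies $r$ by $a$. For the first law, let $F'$ be the law of $(x,x)$ and take $a=\sqrt t$. Its $\chi^2$-information is infinite because $L^2(F_X)$ has infinite dimension, so Theorem 2 applies.

For the second law, partition the support into finitely many cells of small diameter. Under $F'$, draw $x$ from $F_X$ and then draw $y$ from $F_X$ conditioned on the cell of $x$. This law has finite $\chi^2$-information. By uniform continuity of $K$, its graph correlation exceeds $t$ when the cells are small enough. Choose $a<1$ to make the graph correlation equal to $t$, and apply Lemma 1. By contiguity, an estimator that tends to zero in probability under independence also does so under this law. ∎

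### B.4 Proof of Theorem 3: the case $\beta<1$

We prove contiguity for a more informative observation: the multiset $[\mathbf X]$, together with $[\mathbf Y]$ rotated by an independent uniform angle. The two unlabeled graphs can be generated from it, because $L$ is rotation invariant.

**Step 1: Two identities.** Let $f$ be a complex integrable function on $\mathbb T$ with $\int f=1$, and put $f_k=\int f(u)e^{\mathrm iku}du$. Let $B_n(f)$ be the image of the complex measure $\prod_if(y_i-x_i)\,dx_i\,dy_i$ under the map to the two multisets. Let $\bar B_n(f)$ be its average over rotations of the second multiset. We write $\|\cdot\|$ for the total variation norm. Our aim is to show that $\bar B_n(h)$ is contiguous to $\bar B_n(1)=B_n(1)$.

For $a\in[0,1]$, the binomial theorem gives

$$
B_n\{af+(1-a)f'\}=\sum_{j=0}^n\binom nja^j(1-a)^{n-j}\,B_j(f)*B_{n-j}(f'),\tag{8}
$$

where $*$ is the image of the product measure under union of multisets.

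Let $\mathbf m=(m_k)_{k\ne0}$ be nonnegative integers with $|\mathbf m|=\sum_km_k\le n$, and write $f^{\mathbf m}=\prod_kf_k^{m_k}$. Let $\Phi_{\mathbf m}$ be the sum of the distinct monomials $\prod_ie^{\mathrm ik_ix_i}$ in which each $k\neq0$ occurs $m_k$ times, normalized in $L^2$. These functions are orthonormal. For $f\in L^2$, expanding the product and symmetrizing gives

$$
\frac{dB_n(f)}{dB_n(1)}=\sum_{|\mathbf m|\le n}f^{\mathbf m}\,\Phi_{\mathbf m}(x)\overline{\Phi_{\mathbf m}(y)}.\tag{9}
$$

If $|f_k|<1$ for all $k\ne0$, the squared $L^2$ norm of (9) is at most $\prod_{k\ne0}(1-|f_k|^2)^{-1}$. Averaging over rotations keeps exactly the terms with $\sum_kkm_k=0$.

**Step 2: Isolating the singular part.** Choose $\beta<\beta'<b<1$ with $b>1/4$. Put $s_1=b^{-1/2}$ and $T=\{4(b-\beta')\}^{-1/2}$. The rectangle

$$
\Omega=\{s+\mathrm iv:\ s_1/2\le s\le s_1,\ |v|\le T\}
$$

contains $1$, and $1/2<s<2$ on it.

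Let $g=\varphi h$, where $\varphi$ is smooth, takes values in $[0,1]$, and equals one near the finite set in Assumption 2. Then $h-g\in L^2$, and $\delta=\int g>0$ can be made arbitrarily small. The Fourier coefficients of $\varphi$ decay rapidly, so $|g_k|\le\min(\delta,C|k|^{-1/2})$. Since $(t_k-g_k)$ is square summable,

$$
\sum_{0<|k|<2N}|g_k|^2=\{2\beta+o(1)\}\log N .
$$

Using $-\log(1-a)\le a/(1-a)$, we can fix $\delta<1/2$ so small that, for all $N\ge1$ and $0\le\tau\le\max_\Omega|z|$,

$$
\prod_{0<|k|<2N}\Big\{1-\frac{\tau^2|g_k|^2}{(1-2\delta)^2}\Big\}^{-1}\le CN^{2\beta'\tau^2},\tag{10}
$$

with every expression in braces at least $1/2$. Constants in this subsection do not depend on $n$, $N$ or $z$.

Let $g^{(N)}$ be the Fejér mean of $g$. Its Fourier coefficients are $w_N(k)g_k$, where $w_N(k)=(1-|k|/N)_+$. It is nonnegative, has integral $\delta$, and converges to $g$ in $L^1$. Define

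$$
f_{z,N}=1+z(g^{(N)}-\delta),\qquad\mu_N(z)=\bar B_n(f_{z,2N})-\bar B_n(f_{z,N}).
$$

The measure $\mu_N(z)$ is a polynomial in $z$. We bound it on $\Omega$ in two ways.

**Step 3: A bound that uses the rotation.** Put $a_k=|zg_k|^2$ for $0<|k|<2N$, and $a_k=0$ otherwise. We have

$$
0\le w_{2N}^{\mathbf m}-w_N^{\mathbf m}\le1-w_N^{\mathbf m}\le\min\Big(1,\ \frac1N\sum_km_k|k|\Big).
$$

By (9) and the Cauchy–Schwarz inequality,

$$
\|\mu_N(z)\|^2\le\frac1N\sum_{\mathbf m:\ \sum_llm_l=0}\ \sum_km_k|k|\,a^{\mathbf m}.
$$

In each term, remove one copy of $k$ from $\mathbf m$ and call the result $\mathbf m'$. The constraint forces $k=-\sum_llm'_l$, so $\mathbf m'$ determines the term. Also $|k|a_k\le C$ and $m_k\le1+|\mathbf m'|$. Therefore

$$
\|\mu_N(z)\|^2\le\frac CN\sum_{\mathbf m'}(1+|\mathbf m'|)a^{\mathbf m'}=\frac CN\Big(1+\sum_k\frac{a_k}{1-a_k}\Big)\prod_k(1-a_k)^{-1}.
$$

By (10), this is at most $CN^{2\beta'|z|^2-1}\log(2N)$. Since $|z|>1/2$ and $b>\beta'$,

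$$
\|\mu_N(z)\|\le CN^{b|z|^2-1/2}.\tag{11}
$$

**Step 4: A bound that uses positivity.** For $z=s+\mathrm iv$, put $v'=v/(1-s\delta)$. Then

$$
f_{z,N}=s\delta\cdot\frac{g^{(N)}}\delta+(1-s\delta)f_{\mathrm iv',N}.
$$

The function $g^{(N)}/\delta$ is a probability density. By (8), (9) and (10),

$$
\|B_n(f_{z,N})\|\le\max_{j\le n}\|B_j(f_{\mathrm iv',N})\|\le CN^{\beta'v^2}.
$$

The same bound holds for $f_{z,2N}$, and averaging does not increase the norm. Hence

$$
\|\mu_N(z)\|\le CN^{\beta'v^2}.\tag{12}
$$

**Step 5: Interpolation.** For a measurable function $\phi$ with $|\phi|\le1$, consider the entire function

$$
z\mapsto N^{b(z-s_1)^2}\int\phi\,d\mu_N(z).
$$

Its first factor has modulus $N^{b(s-s_1)^2-bv^2}$. The function is bounded by $C$ on each side of $\Omega$:

- On the right side, $s=s_1$, this follows from (12).
- On the left side, $bs^2=b(s-s_1)^2=1/4$, and it follows from (11).
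- On the horizontal sides, it follows from (12) and $b(s-s_1)^2\le1/4=(b-\beta')T^2$.

The maximum modulus principle at $z=1$ now gives

$$
\|\mu_N(1)\|\le CN^{-(1-\sqrt b)^2}.
$$

Let $f_*=1-\delta+g$. For fixed $n$, $\bar B_n(f_{1,N})\to\bar B_n(f_*)$ in total variation. Summing the last bound over $N,2N,4N,\dots$ yields

$$
\sup_n\|\bar B_n(f_*)-\bar B_n(f_{1,N})\|\le CN^{-(1-\sqrt b)^2}.
$$

For fixed $N$, the density of $\bar B_n(f_{1,N})$ is bounded in $L^2$ uniformly in $n$, by (9). It follows that $\bar B_n(f_*)$ is contiguous to $B_n(1)$.

**Step 6: Restoring the regular part.** The probability density $h_0=(h-g)/(1-\delta)$ is square integrable. Its Fourier coefficients at nonzero frequencies are square summable and have modulus below one. By (9), $dB_j(h_0)/dB_j(1)$ is bounded in $L^2$ uniformly in $j$. Apply (8) to

$$
h=\delta(g/\delta)+(1-\delta)h_0\qquad\text{and}\qquad f_*=\delta(g/\delta)+(1-\delta)\cdot1 .
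$$

Cauchy–Schwarz in each term, followed by Jensen's inequality over $j$, gives

$$
\int\phi\,dB_n(h)\le C\Big\{\int\phi\,dB_n(f_*)\Big\}^{1/2}\qquad\text{for }0\le\phi\le1 .
$$

Taking $\phi$ to be the rotation average of an indicator shows that $\bar B_n(h)$ is contiguous to $\bar B_n(f_*)$, and hence to $B_n(1)$. ∎

### B.5 Proof of Theorem 3: the case $\beta\ge1$

The condition $D\to\infty$ is necessary by Theorem 1. We show that it is sufficient.

**Step 1: Recovering Fourier coefficients up to an isometry.** Give $[G_1]$ a uniformly random labeling, and write $\rho,D$ for $\rho_1,D_1$. By deleting edges independently, we may assume $D\to\infty$ and $D=o(\sqrt n)$. Assign each edge by a fair coin to one of two graphs, with adjacency matrices $A'$ and $A''$.

Let $z$ maximize the criterion $\mathcal E$ of Section B.2 for $A'$, with $\epsilon=0$ and with $\rho/2$ in place of $\rho$. By (3), $\Delta(z)=o_P(1)$. Along a subsequence on which $\Delta(z)\to0$ and the empirical law of the $x_i$ converges to the uniform law, consider a weak limit of the empirical law of $(x_i,z_i)$. Any two points $(x,u)$ and $(x',u')$ in its support satisfy $K(x,x')=K(u,u')$. By strict monotonicity of the kernel, the support is the graph of an isometry of $\mathbb T$. Hence there is a random isometry $\gamma(x)=\theta\pm x$ such that

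$$
\frac1n\sum_i|e^{\mathrm iz_i}-e^{\mathrm i\gamma(x_i)}|^2=o_P(1).\tag{13}
$$

Let $\lambda_k=\lambda_{-k}>0$ be the Fourier coefficients of $K$. For fixed $k\ge1$, define

$$
\hat U_k=\frac2{\lambda_kD\sqrt n}\sum_ie^{\mathrm ikz_i}\Big(\sum_jA''_{ij}-\frac{D\lambda_0}2\Big).
$$

Condition on the positions and on $A'$. The $A''_{ij}$, $i<j$, are then independent, with means $(1-A'_{ij})p_{ij}/(1-p_{ij})$, where $p_{ij}=\rho K_{ij}/2$. These means differ from $p_{ij}$ by at most $\rho(\rho+A'_{ij})$. The differences contribute $O_P(D/\sqrt n)$ to $\hat U_k$, and its conditional variance is $O(1/D)$. Thus

$$
\hat U_k=\frac1{\lambda_kn}\sum_ie^{\mathrm ikz_i}\,\Xi_i+o_P(1),\qquad\Xi_i=n^{-1/2}\sum_j\{K(x_i,x_j)-\lambda_0\}.
$$

Since $\mathrm E\Xi_i^2=O(1)$, equation (13) and Cauchy–Schwarz let us replace $z_i$ by $\gamma(x_i)$. For either sign, the function

$$
e^{\pm\mathrm ikx}\{K(x,x')-\lambda_0\}-\lambda_ke^{\pm\mathrm ikx'}
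$$

is bounded and integrates to zero in each variable. Its sum over all pairs $(x_i,x_j)$ is therefore $O_P(n)$. We conclude that

$$
\hat U_k=n^{-1/2}\sum_je^{\mathrm ik\gamma(x_j)}+o_P(1).\tag{14}
$$

Construct $\hat V_k$ from $[G_2]$ in the same way, with its own isometry.

**Step 2: The limiting field.** Any finitely many of the pairs $n^{-1/2}\sum_j(e^{\mathrm ikx_j},e^{\mathrm iky_j})$, $k\ge1$, converge jointly to independent pairs $(U_k,V_k)$ of standard circular complex Gaussian variables. Here $\mathrm EV_k\bar U_k$ is $0$ under the null hypothesis and $t_k$ under the alternative. Define

$$
S_N(\theta)=2\,\mathrm{Re}\sum_{k=1}^N\bar t_kV_k\bar U_ke^{\mathrm ik\theta},\qquad\ell_j=(1+\beta)\log2^j+3\log j .
$$

Under the null hypothesis,

$$
\mathrm Ee^{\pm S_N(\theta)}=\prod_{k=1}^N(1-|t_k|^2)^{-1}\le CN^\beta .
$$

Let $M=\|S_N\|_\infty$. Bernstein's inequality for trigonometric polynomials gives $\|S_N'\|_\infty\le NM$. If $M\ge1$, then $|S_N|\ge M-1$ on an arc of length $2/(NM)$, so

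$$
\int(e^{S_N}+e^{-S_N})\ge\frac{e^{M-1}}{\pi NM}.
$$

The function $e^u/u$ increases for $u\ge1$. Markov's inequality with $N=2^j$ thus gives

$$
\mathbb P(\|S_{2^j}\|_\infty\ge\ell_j)\le CN^{1+\beta}\ell_je^{-\ell_j}\le Cj^{-2}.\tag{15}
$$

Under the alternative, $S_N(0)$ is a sum of independent variables. Its mean and variance are both $2\beta\log N+O(1)$, and the third absolute moments of its terms are summable. The central limit theorem and Kolmogorov's zero–one law give

$$
\limsup_{j\to\infty}\frac{S_{2^j}(0)-2\beta\log2^j}{\sqrt j}=\infty\quad\text{almost surely}.
$$

Since $2\beta\ge1+\beta$, it follows that $S_{2^j}(0)>\ell_j$ for infinitely many $j$, almost surely.

**Step 3: The test.** Let $T(U,V)$ be the maximum of $\|S_{2^j}\|_\infty-\ell_j$ over $j_0\le j\le j_1$ and over the four inputs $(U,V)$, $(\bar U,V)$, $(U,\bar V)$ and $(\bar U,\bar V)$. This is a continuous function of finitely many coefficients. It is unchanged when separate isometries are applied to the two samples. By (14), $T(\hat U,\hat V)$ converges in law to $T(U,V)$ under each hypothesis.

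Reject independence when $T(\hat U,\hat V)>0$. By (15), the upper limit of the level is at most $C/j_0$. For each $j_0$, the lower limit of the power tends to one as $j_1\to\infty$. Both errors can thus be made arbitrarily small, and the dependence is detectable. ∎
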